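\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\bbN{\mathbb{N}}
\def\bbB{\mathbb{B}}
\def\bbW{\mathbb{W}}
\def\bW{\boldsymbol{W}}
\def\bx{\boldsymbol{x}}
\def\one{\boldsymbol{1}}
\def\cA{\mathcal{A}}
\def\cI{\mathcal{I}}
\def\cN{\mathcal{N}}
\def\cW{\mathcal{W}}
\def\fP{\mathfrak{P}}
\def\sM{\mathsf{M}}
\def\sP{\mathsf{P}}
\def\sph{\mathsf{sph}}
\def\de{\mathsf{d}}
\def\GOE{\mathsf{GOE}}
\def\Airy{\mathsf{Airy}}
\def\Law{\mathsf{Law}}
\def\Var{\mathsf{Var}}
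\def\diag{\mathsf{diag}}

\title[The exact error of the sphere-to-cube comparison]{The exact error of the sphere-to-cube comparison\\ in the critical Sherrington--Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 82B44; secondary 60F05, 60B20, 82B27.}

\begin{document}

\begin{abstract}
Du and Huang showed that at $\beta=1$, the quenched laws of the rescaled overlap $N^{1/3}R_{1,2}$ in the Ising and spherical Sherrington--Kirkpatrick models have the same limit. We prove that when both models use the same GOE matrix, the distance between these laws is of exact order $N^{-1/6}$ in probability. This holds for the $1$-Wasserstein distance, and for total variation once the Ising law is replaced by its histogram. The rescaled difference of the densities converges in law to a nonzero random function, which is Gaussian given the $\Airy_1$ point process. No function of the eigenvalues approximates the Ising law to a better order.

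We also treat orthogonally invariant couplings with eigenvalues proportional to $-k^\theta$, at the critical temperature of the spherical model. For $1/2<\theta<3/4$ the error has exact order $N^{2\theta-3/2}$. At $\theta=3/4$ the comparison is false. Both overlaps then have scale $N^{-1/4}$, but the spherical limit law is deterministic, while the Ising limit law is random and is given by a quartic Gaussian multiplicative chaos.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and main results}

A real symmetric $N\times N$ matrix $\bW$ defines the Hamiltonian $H_N(\bx)=\frac12(\bW\bx,\bx)$. We consider its Gibbs measures at inverse temperature $\beta=1$ on the cube $\Sigma_N=\{\pm1\}^N$ and on the sphere $S_N=\sqrt N\,\mathbb S^{N-1}$. Their densities with respect to the uniform probability measures are $e^{H_N}/Z_N$ and $e^{H_N}/Z_N^\sph$. We write $\la\cdot\ra$ and $\la\cdot\ra^\sph$ for the corresponding averages, and $X_N=Z_N/Z_N^\sph$. When $\bW\sim\GOE(N)$, with off-diagonal variance $1/N$, these are the Sherrington--Kirkpatrick (SK) model \cite{SK} and its spherical version \cite{KTJ} at their common critical point.

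Let $R_{i,j}=(\bx^i,\bx^j)/N$ be the overlap of two replicas. Given a scale $r_N$, which is $N^{-1/3}$ for the GOE, put
\[
Q_{i,j}=R_{i,j}/r_N,\qquad P_N=\la\delta(Q_{1,2})\ra,\qquad P_N^\sph=\la\delta(Q_{1,2})\ra^\sph .
\]
Thus $P_N$ and $P_N^\sph$ are the two quenched overlap laws. We write $\bbW_p$ for the $p$-Wasserstein distance between measures on $\R$. We write $\cW_2$ for the $2$-Wasserstein distance, built on $\bbW_2$, between laws of random measures.

For the GOE, Du and Huang \cite{DHb} proved that $P_N$ and $P_N^\sph$ both converge in law to a random measure $\fP_{a(\chi)}$, which is a function of the reflected $\Airy_1$ point process $\chi$. The Ising case rests on their sphere-to-cube comparison \cite[Theorem 1.9]{DHb}:
\begin{equation}\label{e:DH}
\cW_2\big(\Law(P_N),\Law(P_N^\sph)\big)\to0 .
\end{equation}
They prove \eqref{e:DH} by showing that $P_N$ and $P_N^\sph$ are close when computed from the same matrix. Since $P_N^\sph$ depends only on the spectrum, the eigenvalues of $\bW$ asymptotically determine the Ising overlap law.

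We ask how accurate this comparison is, and whether it extends to all critical models with orthogonally invariant couplings. Our first result identifies the error term. The measure $P_N$ lives on a lattice of mesh $\eta_N=2/(Nr_N)$. Let $\hat\pi_N$ be its histogram, that is, the density obtained by spreading each atom uniformly over the interval of length $\eta_N$ centered at it. Let $\pi_N$ be the density of $P_N^\sph$, and let $\bbB=L^1(\R,e^{|u|}\de u)$.

\begin{thm}\label{t:goe}
Let $\bW\sim\GOE(N)$ and $r_N=N^{-1/3}$, and build both models from $\bW$. As $N\to\infty$, the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\sqrt6\,N^{1/6}(\hat\pi_N-\pi_N)\Rightarrow D_{a(\chi)}$ in $\bbB$. Given $\chi$, the limit is the Gaussian function of Definition~\ref{d:D}. It is nonzero almost surely.
\item $\sqrt6\,N^{1/6}(X_N-1)\Rightarrow\big(\int u^4\,\fP_{a(\chi)}(\de u)\big)^{1/2}g$, where $g\sim\cN(0,1)$ is independent of $\chi$.
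\end{enumerate}
\end{thm}

\noindent The error comes from the eigenvectors, so it cannot be removed by correcting the spherical model with further spectral information.

\begin{cor}\label{c:goe}
In the setting of Theorem~\ref{t:goe}, the following holds.
\begin{enumerate}[label=(\alph*)]
\item Both $N^{1/6}\bbW_1(P_N,P_N^\sph)$ and $N^{1/6}\|\hat\pi_N-\pi_N\|_{L^1}$ converge in law to random variables with values in $(0,\infty)$.
\item If the probability measures $\widetilde P_N$ are any measurable functions of the eigenvalues of $\bW$, then
\[
\lim_{\eps\downarrow0}\limsup_{N\to\infty}\bbP\big(\bbW_1(P_N,\widetilde P_N)\le\eps N^{-1/6}\big)=0 .
\]
The same is therefore true for $\bbW_2$.
\item $\liminf_N N^{1/3}\E(X_N-1)^2>0$. Hence the bound $\E(X_N-1)^2=O(N^{-1/3})$ of \cite{DHa} is sharp.
\end{enumerate}
\end{cor}

Our second result shows that the comparison can be slower, and can fail, if the spectrum is changed. For $\theta\in(1/2,3/4]$ and a Haar orthogonal matrix $O$, set
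\begin{equation}\label{e:power}
r_N=\Big(\sum_{k\le N}k^{-\theta}\Big)^{-1}\sim(1-\theta)N^{\theta-1},\qquad
\bW=O\,\diag\Big(-\frac{k^\theta}{Nr_N}\Big)_{k\le N}O^\top .
\end{equation}
The limiting spectral density $\varrho$ is proportional to $|\lambda|^{1/\theta-1}$ on $[-1/(1-\theta),0]$. It satisfies $\int\varrho(\lambda)|\lambda|^{-1}\de\lambda=1$, which is the condition for $\beta=1$ to be critical in the spherical model. The square-root edge of the GOE corresponds to $\theta=2/3$.

\begin{thm}\label{t:power}
Let $\bW$ and $r_N$ be given by \eqref{e:power}. Put $a=(k^{-\theta})_{k\ge1}$ and $\kappa_N=\sqrt{N/6}\,r_N^2\asymp N^{2\theta-3/2}$. Then $P_N^\sph$ is deterministic and converges in $\bbW_2$ to $\fP_a$.
\begin{enumerate}[label=(\alph*)]
\item If $1/2<\theta<3/4$, then $\kappa_N^{-1}(\hat\pi_N-\pi_N)\Rightarrow D_a$ in $\bbB$, and $D_a\ne0$ almost surely. The left side of \eqref{e:DH} is at least $cN^{2\theta-3/2}$ for some $c>0$ and all large $N$.
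\item If $\theta=3/4$, then $P_N$ converges in law, for the $\bbW_2$ topology, to the random measure $\fP_a^\kappa$ of Proposition~\ref{p:chaos}, with $\kappa=1/(16\sqrt6)$. Almost surely $\fP^\kappa_a\ne\fP_a$, and the left side of \eqref{e:DH} has a positive lower limit.
\end{enumerate}
\end{thm}

We now describe the limiting objects. Let $\cA$ be the set of strictly positive sequences in $\ell^2\setminus\ell^1$. For $a\in\cA$, let $\mu_a$ be the law of independent variables $y_k\sim\cN(0,a_k)$ conditioned on $\sum_k(y_k^2-a_k)=0$. This conditioning is due to \cite{DHb} and is recalled in \S\ref{ss:spherical}. For independent samples $y^1,y^2,\dots$ from $\mu_a$, put $Q_{i,j}=\sum_ky^i_ky^j_k$, and let $\fP_a$ be the law of $Q_{1,2}$. The sequence $a(\chi)\in\cA$ is that of \cite[Definition 1.7]{DHb}; Proposition~\ref{p:input} lists all we need about it. We write $\mu(\phi)$ for $\int\phi\,\de\mu$.

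\begin{dfn}\label{d:D}
We denote by $D_a$ a centered Gaussian element of $\bbB$ such that, for every polynomial $F$ with $\fP_a(F)=0$ and every constant $b$,
\[
\Var\int (F(u)+b)D_a(u)\,\de u=4\,\mu_a^{\otimes4}\big(F(Q_{1,3})F(Q_{2,4})\,Q_{1,2}^4\big).
\]
This determines its law. Its existence for the sequences above is part of the theorems.
\end{dfn}

Let $y^\alpha$ range over the monomials of degree four in $y_1,y_2,\dots$, let $c_\alpha=(4!/\alpha!)^{1/2}$, and let $g_\alpha$ be independent standard Gaussians. For finitely supported $y$ define
\begin{equation}\label{e:G}
G(y)=\sum_\alpha c_\alpha g_\alpha y^\alpha,\qquad\text{so that}\qquad \E\, G(y)G(y')=(y,y')^4 .
\end{equation}
We write $y_{\le K}$ for $y$ with all coordinates after the $K$-th set to zero.

\begin{ppn}[Proved in \S\ref{s:failure}]\label{p:chaos}
Let $a\in\cA$ and $\kappa>0$, and suppose that $\int e^{bu^4}\fP_a(\de u)<\infty$ for some $b>\kappa^2$. Then almost surely the measures
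\[
\sM_K(\de y)=\exp\big(\kappa G(y_{\le K})-\tfrac12\kappa^2|y_{\le K}|^8\big)\,\mu_a(\de y)
\]
converge weakly to a finite nonzero measure $\sM$ on $\R^\bbN$, and $\E\,\sM^{\otimes2}=e^{\kappa^2Q_{1,2}^4}\mu_a^{\otimes2}$. Let $\fP_a^\kappa$ be the law of $Q_{1,2}$ under $(\sM/\sM(1))^{\otimes2}$. Its second moment is a finite random variable whose law has no atoms.
\end{ppn}

\subsection{Related work}

The critical overlap problem goes back to Talagrand \cite[Chapter 11]{Tal}. Du and Huang introduced the comparison with the spherical model in \cite{DHa}, where they found the overlap scale and proved $\E(X_N-1)^2=O(N^{-1/3})$. They identified the limit law in \cite{DHb}. Cheng, Liu, Shao and Xu \cite{CLSX} extended the convergence $X_N\to1$ into the range $0<\beta-1\ll N^{-1/4}$, and Pei \cite{Pei} transferred the limit law to a class of non-Gaussian couplings. These works bound the discrepancy between models from above. We know of no earlier lower bound or limit theorem for the critical sphere-to-cube error, and of no earlier rate for the quenched overlap law. Overlaps of the spherical model away from criticality are studied in \cite{NS,LS}.

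For orthogonally invariant couplings, Cherrier, Dean and Lef\`evre \cite{CDL} argued by the replica method that a continuous Ising transition takes place at the critical temperature of the spherical model. The limiting Ising free energy was established at high temperature in \cite{BS,FW}, and a formula at all temperatures appears in the preprint \cite{OAI}. Theorem~\ref{t:power}(b) concerns a finer scale. There $\log X_N$ is tight (see Theorem~\ref{t:crit}), and yet the critical overlap laws differ.

\subsection{Proof ideas: the quartic field}

The probability that two uniform points have a small overlap $q$ is larger on the cube than on the sphere, by a factor close to $\exp(Nq^4/6)$. A term of this order is the source of the upper bound in \cite{DHa}. It is also the familiar quartic term in Parisi's expansion of the free energy near the critical point \cite{Par}. For $q=r_Nu$ the factor is $\exp(\kappa_N^2u^4)$. This is the factor that one would get by adding an independent $4$-spin Hamiltonian $\kappa_NG$ to the spherical model.

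We locate this Hamiltonian inside $\bW$. Consider the centered sum of the fourth powers of the entries of a linear combination of eigenvectors. As a function of the coefficients, and with a suitable sign and normalization, it is a quartic form $G_N$ that converges to $G$. When $\kappa_N\to0$, a second moment computation shows that $\kappa_NG_N$ accounts for the whole error in each overlap moment, up to $o(\kappa_N)$. Here we borrow from \cite[\S3.2]{DHb} the device of writing overlap moments as squared norms of averaged tensors.

When $\kappa_N$ has a positive limit, we condition on $G_N$ and show that no variance remains. This is the scheme of small subgraph conditioning \cite{RW,Jan}, with fourth moments of eigenvectors in the role of cycle counts. The limit is a Gaussian multiplicative chaos \cite{Kah}, which we recognize through its Cameron--Martin shifts, in the spirit of \cite{Sha}.

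\subsection{Proof ideas: from moments to densities}

Moments do not see individual atoms of $P_N$, and the variance of an atom involves four Ising replicas. We instead fix one replica and apply the second moment method to each slice of the cube around it. This takes three replicas, two of whose three overlaps are small by construction. Large values of the last overlap can then be handled by the two-replica estimate. The outcome is tightness of $\kappa_N^{-1}(\hat\pi_N-\pi_N)$ in $\bbB$, and the moments identify the limit.

\subsection{On the scope of the bounds}

For the GOE, our lower bound applies to approximations built from the eigenvalues of the same matrix. The distance in \eqref{e:DH} allows arbitrary couplings and may be smaller; we do not determine its rate for the GOE. For the ensembles \eqref{e:power} this distinction disappears, because $P_N^\sph$ is deterministic. Our matching upper bounds are stated in probability, for $\bbW_1$ and $L^1$. We do not claim a matching upper bound in $\bbW_2$.

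\subsection{Organization}

\begin{itemize}
\item In \S\ref{s:replica} we state two theorems for deterministic spectra and prove the replica estimates behind them.
\item In \S\ref{s:field} we construct the field $G_N$.
\item In \S\ref{s:gauss} and \S\ref{s:failure} we prove these two theorems.
\item In \S\ref{s:deduction} we check their hypotheses for the GOE and for \eqref{e:power}, and deduce the results above.
\end{itemize}

\section{Admissible spectra and replica estimates}\label{s:replica}

Until \S\ref{s:deduction}, $\bW=O\,\diag(\lambda_1,\dots,\lambda_N)O^\top$, where $\lambda_1\ge\dots\ge\lambda_N$ are deterministic and $O$ is Haar distributed. The index $N$ may run along a subsequence. Estimates are for large $N$, and the constants $c,C>0$ may depend on the sequence of spectra. We abbreviate $r=r_N$, $\eta=\eta_N$ and $Q=Q_{1,2}$.

\subsection{Admissible spectra}

Let $\gamma>\lambda_1$ be such that the numbers $v_k=(\gamma-\lambda_k)^{-1}$ sum to $N$. Put $a_{N,k}=v_k/(Nr)$ for $k\le N$ and $a_{N,k}=0$ for $k>N$. For $q\in[0,1)$ define
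\begin{align*}
I_N(q)&=\frac12\sup_{z\ge0}\Big\{\frac1N\sum_{k\le N}\log(1+zv_k)-z(1-q)\Big\},\\
\cI(q)&=\frac{1+q}2\log(1+q)+\frac{1-q}2\log(1-q),\\
h(q)&=-\frac12\log(1-q^2)-\cI(q)=\sum_{j\ge2}\frac{j-1}{j(2j-1)}q^{2j}=\frac{q^4}6+O(q^6).
\end{align*}
The function $I_N$ is a Chernoff exponent for the spherical overlap, and $h$ is the entropy advantage of the cube.

\begin{dfn}\label{d:adm}
The spectra and scales are \emph{admissible}, with exponent $\theta\in(1/2,3/4]$ and limit $a\in\cA$, if:
\begin{enumerate}[label=(A\arabic*)]
\item $\max_k|\lambda_k|$ is bounded, and $N^{1-\theta}r_N$ converges to a positive number;
\item $a_N\to a$ in $\ell^2$;
\item for some $c>0$ and all large $N$, we have $I_N(q)\ge h(q)+cq^4$ on $[0,1)$.
\end{enumerate}
\end{dfn}

With $\kappa_N=\sqrt{N/6}\,r^2$, condition (A1) gives
\begin{equation}\label{e:scales}
Nr^2\asymp N^{2\theta-1},\qquad \kappa_N\asymp N^{2\theta-3/2},\qquad \eta/\kappa_N\asymp(Nr^2)^{-3/2}.
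\end{equation}
We write $\kappa=\lim\kappa_N$, which is positive exactly when $\theta=3/4$.

\begin{thm}[Proved in \S\ref{s:gauss}]\label{t:sub}
For an admissible sequence with $\theta<3/4$, the Gaussian function $D_a$ exists, $\Var\int u^2D_a(u)\,\de u>0$, and
\[
\kappa_N^{-1}(\hat\pi_N-\pi_N)\Rightarrow D_a\ \text{ in }\bbB,\qquad
\kappa_N^{-1}(X_N-1)\Rightarrow\cN\big(0,\mu_a^{\otimes2}(Q^4)\big).
\]
\end{thm}

\begin{thm}[Proved in \S\ref{s:failure}]\label{t:crit}
For an admissible sequence with $\theta=3/4$, the hypothesis of Proposition~\ref{p:chaos} holds. Moreover $X_N\Rightarrow\sM(1)$, and $P_N\Rightarrow\fP_a^\kappa$ for the $\bbW_2$ topology.
\end{thm}

We assume admissibility from now until \S\ref{s:deduction}.

\subsection{Spherical replicas}\label{ss:spherical}

We use the coordinates $y(\bx)=O^\top\bx/\sqrt{Nr}$. They satisfy $|y|^2=1/r$ and $Q_{i,j}=(y^i,y^j)$. Let $\mu_N$ be the spherical Gibbs measure in these coordinates. It is the law $\cN(0,\diag(a_N))$ conditioned on $|y|^2=1/r=\sum_ka_{N,k}$, because the Gaussian density restricted to this sphere is proportional to $e^{H_N}$. All densities below are the continuous versions.

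We recall the construction of $\mu_a$ from \cite[\S2.2]{DHb}, which works for every $a\in\cA$. For $K\ge0$, let $p_{a,K}$ be the density of $\sum_{k>K}a_k(g_k^2-1)$, where the $g_k$ are independent standard Gaussians. Its Fourier transform has modulus $\prod_{k>K}(1+4a_k^2\xi^2)^{-1/4}$. Three factors already make this integrable, so $p_{a,K}$ is bounded and continuous.

It is also positive everywhere. Indeed, the sum over $K<k\le n$ has a positive density on $(-\sum_{K<k\le n}a_k,\infty)$. This half-line exhausts $\R$ as $n\to\infty$, while the independent remainder tends to zero in $L^2$.

The measure $\mu_a$ is defined by Kolmogorov extension: its first $K$ coordinates have density
\begin{equation}\label{e:marginal}
p_{a,K}\Big(-\sum_{k\le K}(y_k^2-a_k)\Big)\Big/p_{a,0}(0)
\end{equation}
with respect to $\bigotimes_{k\le K}\cN(0,a_k)$. The same formula with $a_N$ in place of $a$ describes $\mu_N$ for $K\le N-3$. Both measures are invariant under sign changes of the coordinates.

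\begin{lem}\label{l:sph}
\begin{enumerate}[label=(\alph*)]
\item For fixed $K$, the law of $y_{\le K}$ under $\mu_N$ converges to its law under $\mu_a$ in total variation, also after multiplication by any polynomial.
\item For $0\le q=ru\le1-1/N$,
\[
e^{Nh(q)}\mu_N^{\otimes2}(Q\ge u)\le Ce^{-c(u^2+Nq^4)} .
\]
\item Under $\mu_N^{\otimes4}$, every subfamily of $(Q_{i,j})_{i<j\le4}$ has a joint density whose derivatives of order at most two are bounded by $C$. This density is at most $Ce^{-c|\mathbf u|^2}$ at the point $\mathbf u$.
\item The joint law of $(y^i_{\le K})_{i\le4}$ and $(Q_{i,j})_{i<j\le4}$ under $\mu_N^{\otimes4}$ converges, with all moments, to the corresponding law under $\mu_a^{\otimes4}$. Under $\mu_a^{\otimes2}$, the sums $Q^{(K)}=(y^1_{\le K},y^2_{\le K})$ form a martingale that converges to $Q$ in every $L^p$, $p<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By (A2), the Fourier transform of $p_{a_N,K}$ converges pointwise to that of $p_{a,K}$, and three of its factors give an integrable majorant. Hence $p_{a_N,K}\to p_{a,K}$ uniformly, and in particular $p_{a_N,0}(0)\ge c$. The claim follows from \eqref{e:marginal} by dominated convergence.

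(b) The sum $\sum_{k\le3}a_{N,k}g_k^2$ has density at most $C$. So, as in \eqref{e:marginal},
\begin{equation}\label{e:dom}
\text{the law of $(y_k)_{k>3}$ under $\mu_N$ is at most $C$ times }\textstyle\bigotimes_{k>3}\cN(0,a_{N,k}).
\end{equation}
Since $\frac12|y^1-y^2|^2=1/r-Q$, Chernoff's bound gives, for all $z\ge0$,
\[
\mu_N^{\otimes2}(Q\ge u)\le C\,\bbP\Big(\sum_{k>3}v_kg_k^2\le N(1-q)\Big)\le Ce^{Nz(1-q)/2}\prod_{k>3}(1+zv_k)^{-1/2}.
\]
We restore the three missing factors in two ways. First, their product is at least $e^{-NzrA/2}$, where $A=\sup_N\sum_{k\le3}a_{N,k}$. Second, for the optimal $z$ in $I_N(q)$ it is at least $cN^{-3}$, since $z\le1/(1-q)\le N$ and $v_k\le N$. Therefore
\begin{equation}\label{e:chernoff}
\mu_N^{\otimes2}(Q\ge u)\le Ce^{-NI_N(q-rA)}\ \ (u\ge A),\qquad \mu_N^{\otimes2}(Q\ge u)\le CN^3e^{-NI_N(q)} .
\end{equation}
For $q\ge1/2$, the second bound and (A3) prove the claim, because $u^2\le r^{-2}\le N$.

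Now let $q\le1/2$. The inequality $\log(1+x)\ge x-x^2/2$ gives $NI_N(q)\ge u^2/(4\|a_N\|_2^2)$. By (A3) we have $h\le C(I_N-h)$ on $[0,1/2]$, and so $N(I_N-h)(q)\ge c(u^2+Nq^4)$. We may assume $u\ge2A$, as the claim is trivial for bounded $u$. Since $N(h(q)-h(q-rA))\le CNr^4u^3$, the first bound in \eqref{e:chernoff} gives
\[
e^{Nh(q)}\mu_N^{\otimes2}(Q\ge u)\le C\exp\big(-cu^2-cNr^4u^4+CNr^4u^3\big).
\]
This proves the claim, because $Nr^4$ is bounded.

(c) Let $y^1,\dots,y^4$ be independent with the unconditioned law $\cN(0,\diag(a_N))$, and let $T$ be their Gram matrix. For a real symmetric $4\times4$ matrix $\Theta$, keeping forty factors of the product gives
\[
|\E e^{i\operatorname{Tr}\Theta T}|=\prod_k\det(I+4a_{N,k}^2\Theta^2)^{-1/4}\le C(1+\|\Theta\|)^{-20}.
\]
So every subfamily of the ten entries of $T$ has a density with two uniformly bounded derivatives. The density in (c) is obtained from such a density by setting the four diagonal entries equal to $1/r$ and dividing by $p_{a_N,0}(0)^4\ge c$. Finally, a bounded Lipschitz density $\psi$ on $\R^d$ satisfies $\psi(\mathbf u)^{d+1}\le C\int_{B(\mathbf u,1)}\psi$. The pointwise bound thus follows from (b) and symmetry.

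(d) By (a) and \eqref{e:dom}, $\mu_N(y_k^2)\le Ca_{N,k}$ for all $k$, and hence $\mu_a(y_k^2)\le Ca_k$. By sign symmetry $Q^{(K)}$ is a martingale, and $\mu^{\otimes2}((Q-Q^{(K)})^2)=\sum_{k>K}\mu(y_k^2)^2$ for $\mu\in\{\mu_N,\mu_a\}$. By (A2), this tends to zero as $K\to\infty$, uniformly in $N$. Together with (a) this gives convergence in law. Parts (a) and (b) give uniform integrability of all moments. In particular $Q\in L^p(\mu_a^{\otimes2})$ for every finite $p$, so the martingale converges in $L^p$.
\end{proof}

\subsection{Ising replicas}

Let $f$ be the density of $\mu_N$ with respect to the uniform measure on its sphere, so that $f(y(\bx))=e^{H_N(\bx)}/Z_N^\sph$. Define the random measure
\[
M_N=2^{-N}\sum_{\bx\in\Sigma_N}f(y(\bx))\,\delta(y(\bx)).
\]
It has total mass $X_N$, its normalization is the Ising Gibbs measure, and $\E M_N=\mu_N$.

For $n\in\{2,3\}$ and $\mathbf u=(u_{i,j})_{i<j\le n}$, let $\omega_{\mathbf u}$ be the rotation invariant probability measure on $n$-tuples of points of the sphere with $Q_{i,j}=u_{i,j}$. Let $p_n(\mathbf u)$ be the mass function of these overlaps for independent uniform points of the cube. Let $\rho_n(\mathbf u)$ be their density for independent uniform points of the sphere. Invariance of $O$ gives the following formulas, which for $n=2$ are a form of \cite[Lemma 2.1]{DHa}:
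\begin{equation}\label{e:replica}
\E M_N^{\otimes n}=\sum_{\mathbf u}p_n(\mathbf u)\,f^{\otimes n}\omega_{\mathbf u},\qquad
\mu_N^{\otimes n}=\int\rho_n(\mathbf u)\,f^{\otimes n}\omega_{\mathbf u}\,\de\mathbf u .
\end{equation}
On the cube, given $Q_{1,2}$ and $Q_{1,3}$, the overlap $Q_{2,3}$ lies in a lattice of mesh $2\eta$. We therefore define
\[
w_2=\frac{p_2}{\eta\,\rho_2},\qquad w_3=\frac{p_3}{2\eta^3\rho_3}.
\]

\begin{lem}\label{l:stirling}
For $n\in\{2,3\}$ and $\mathbf u$ in the support of $p_n$ with $r|\mathbf u|\le1/10$,
\[
\log w_n(\mathbf u)=\kappa_N^2\sum_{i<j}u_{i,j}^4+O\big(N^{-1}+r^2|\mathbf u|^2+Nr^5|\mathbf u|^5\big).
\]
\end{lem}

\begin{proof}
For $n=2$ and $q=ru$, Stirling's formula gives $w_2=(1-q^2)e^{Nh(q)+O(1/N)}$.

For $n=3$, write $r\mathbf u=\mathbf q=(q_1,q_2,q_3)$ and $S=|\mathbf q|^2$. The pair $(x^1_ix^2_i,x^1_ix^3_i)$ takes its four values $N(1+\epsilon_j)/4$ times, $1\le j\le4$. Here the $\epsilon_j$ are the sums $\pm q_1\pm q_2\pm q_3$ with an even number of minus signs. Stirling's formula for the multinomial coefficient gives
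\[
p_3=16(2\pi N)^{-3/2}\exp\Big(-\frac N4\sum_j(1+\epsilon_j)\log(1+\epsilon_j)+O(N^{-1}+S)\Big).
\]
On the sphere, $\mathbf q$ has density $(N/2\pi)^{3/2}e^{O(1/N)}(1-S+2q_1q_2q_3)^{(N-4)/2}$. The prefactors cancel in $w_3$, because $2(2/N)^3(N/2\pi)^{3/2}=16(2\pi N)^{-3/2}$.

The averages over $j$ of $\epsilon_j,\epsilon_j^2,\epsilon_j^3,\epsilon_j^4$ are $0$, $S$, $6q_1q_2q_3$ and $3S^2-2\sum_iq_i^4$. Hence
\begin{align*}
\frac14\sum_j(1+\epsilon_j)\log(1+\epsilon_j)&=\frac S2-q_1q_2q_3+\frac{S^2}4-\frac16\sum_iq_i^4+O(|\mathbf q|^5),\\
-\frac12\log(1-S+2q_1q_2q_3)&=\frac S2-q_1q_2q_3+\frac{S^2}4+O(|\mathbf q|^5).
\end{align*}
Subtracting proves the claim.
\end{proof}

\begin{lem}\label{l:tail}
For all $u\ge0$, we have $\E M_N^{\otimes2}(|Q|\ge u)\le Ce^{-c(u^2+Nr^4u^4)}$.
\end{lem}

\begin{proof}
By \eqref{e:replica} and Lemmas~\ref{l:sph}(c) and \ref{l:stirling}, the mass of $\{|Q|\le1\}$ is bounded. By symmetry it remains to treat $\{Q\ge u\}$ for $1\le u\le1/r$.

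We use the unscaled overlap $q$. Let $p(q)$ and $\rho(q)$ be its mass function and density under the uniform measures, and let $J(q)=\omega_{q/r}(f\otimes f)$. Two points of $S_N$ with overlap $q$ can be written as $\sqrt{(1+q)/2}\,\bx_+\pm\sqrt{(1-q)/2}\,\bx_-$, with $\bx_+,\bx_-\in S_N$ orthogonal. Their energies sum to $(1+q)H_N(\bx_+)+(1-q)H_N(\bx_-)$. Thus $\log J$ is $CN$-Lipschitz on $[-1,1]$.

For a lattice point $q\in[2/N,1]$ and any $q'\in[q-2/N,q-1/N]$, Stirling's bounds give
\[
p(q)\le\frac{Ce^{-N\cI(q)}}{(1+N(1-q^2))^{1/2}}\le\frac{Ce^{-N\cI(q')}}{(N(1-q'^2))^{1/2}}\le\frac CN\rho(q')e^{Nh(q')} .
\]
Put $q_0=ru-2/N\ge ru/2$ and $\bar F(q)=\mu_N^{\otimes2}(rQ\ge q)$, so that $\bar F'=-\rho J$. Summing over $q$ and integrating by parts,
\[
\E M_N^{\otimes2}(Q\ge u)\le C\int_{q_0}^{1-1/N}e^{Nh}\rho J\,\de q\le Ce^{Nh(q_0)}\bar F(q_0)+C\int_{q_0}^{1-1/N}Nh'e^{Nh}\bar F\,\de q .
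\]
Now apply Lemma~\ref{l:sph}(b). For $q=rs\le1/2$ we have $Nh'(q)\,\de q\le Cs^3\de s$. For $q\ge1/2$ we have $Nh'(q)\le N^2$. In both ranges the extra factor is absorbed by decreasing $c$.
\end{proof}

\section{The quartic field of the eigenvectors}\label{s:field}

In this section we construct the finite-$N$ version of the field \eqref{e:G}. For $\bx,y\in\R^N$, set
\[
\sP(\bx)=\frac1{\sqrt{24N}}\Big(\frac{3|\bx|^4}{N+2}-\sum_{i\le N}x_i^4\Big),\qquad G_N(y)=\sP(\sqrt N\,Oy).
\]
Let $\one=(1,\dots,1)$, and let $\E^y$ denote expectation over $O$ conditioned on $y(\one)=y$. Changing the signs of rows of $O$ preserves both its law and $G_N$. So all points of the cube contribute equally to the left side of the following identity, in which $\Psi$ is any integrable function:
\begin{equation}\label{e:plant}
\E\int\Psi(y,G_N)\,M_N(\de y)=\int\E^y\,\Psi(y,G_N)\,\mu_N(\de y).
\end{equation}

\begin{lem}\label{l:field}
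In (a) and (b), write $s=(y,y')$. The terms $o(1)$ are uniform in $y,y'$.
\begin{enumerate}[label=(\alph*)]
\item If $|y|^2,|y'|^2\le1/r$, then $\E G_N(y)=0$ and $\E G_N(y)G_N(y')=s^4+o(1)(1+s^4)$.
\item If $|y|^2=|y'|^2=1/r$, then $\kappa_N^{-1}\E^yG_N(y')=s^4+o(1)(1+s^4)$.
\item Fix $K$. As quartic forms on $\R^K$, $G_N\Rightarrow G$. Under $\E^y$, the law of this restriction depends only on $y_{\le K}$. For fixed $y_{\le K}$ it converges to the law of $G+\kappa\,(y_{\le K},\cdot)^4$.
\end{enumerate}
\end{lem}

\begin{proof}
The polynomial $\sP$ is harmonic and homogeneous of degree four, so it has mean zero on spheres. By the Funk--Hecke mean value formula (see \cite[Chapters 1--2]{DX}), its average over the points of $S_N$ having overlap $q$ with a given $\bx\in S_N$ is $\sP(\bx)\mathsf C(q)$, where
\[
\mathsf C(q)=\frac{(N+2)(N+4)q^4-6(N+2)q^2+3}{N^2-1}.
\]
For $\bx$ uniform on $S_N$, the standard formulas for spherical moments give
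\[
\E\,\sP(\bx)^2=\frac{N^3(N-1)}{(N+2)^2(N+4)(N+6)}\to1 .
\]
Also $\sP(\one)=\frac{N-1}{N+2}\sqrt{N/6}$. The covariance in (a) equals $\E\sP(\bx)^2\cdot|y|^4|y'|^4\,\mathsf C(s/|y||y'|)$, and in (b) we have $\E^yG_N(y')=r^{-2}\sP(\one)\mathsf C(rs)$. Both claims follow, because $|y|^2|y'|^2/N\le1/(Nr^2)\to0$.

We turn to (c). Let $U$ consist of the first $K$ columns of $\sqrt N\,O$. We may write $U=\Gamma(\Gamma^\top\Gamma/N)^{-1/2}$ with $\Gamma$ a standard Gaussian $N\times K$ matrix. With $\mathrm{He}_4(x)=x^4-6x^2+3$, we have the identity
\[
\sum_ix_i^4-\frac3N|\bx|^4=\sum_i\mathrm{He}_4(x_i)-\frac3N(|\bx|^2-N)^2 .
\]
So for a unit vector $e\in\R^K$,
\[
\sP(\Gamma e)=-(24N)^{-1/2}\sum_i\mathrm{He}_4((\Gamma e)_i)+o_\bbP(1).
\]
By the central limit theorem, these variables converge jointly to centered Gaussians with covariance $(e,e')^4$. A quartic form on $\R^K$ is linearly determined by finitely many of its values, and $\Gamma^\top\Gamma/N\to I$. Hence $G_N\Rightarrow G$ on $\R^K$.

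Next decompose
\[
U=\one m^\top+\Xi B,\qquad m=U^\top\one/N,\qquad B=(I-mm^\top)^{1/2}.
\]
Under both $\E$ and $\E^y$, the matrix $\Xi/\sqrt N$ is a uniform orthonormal $K$-frame in $\one^\perp$, independent of $m$. Under $\E$ we have $m=O_\bbP(N^{-1/2})$, and under $\E^y$ we have $m=\sqrt r\,y_{\le K}$. For $\xi\perp\one$, expanding gives
\[
\sP(b\one+\xi)=b^4\sP(\one)+\sP(\xi)-\frac1{\sqrt{24N}}\Big(4b\sum_i\xi_i^3+\frac{12b^2|\xi|^2}{N+2}\Big).
\]
Take $b=(m,e)$ and $\xi=\Xi Be$. Then $\xi$ is distributed as an $O_\bbP(1)$ multiple of a standard Gaussian vector with its empirical mean subtracted, so $\sum_i\xi_i^3=O_\bbP(\sqrt N)$. Since $b\to0$, in both cases
\[
G_N(e)=(m,e)^4\sP(\one)+\sP(\Xi Be)+o_\bbP(1),\qquad B\to I .
\]
Under $\E$ the first term vanishes in the limit, which shows that $\sP(\Xi\,\cdot)\Rightarrow G$. Under $\E^y$ the first term tends to $\kappa(y_{\le K},e)^4$.
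\end{proof}

\section{Gaussian fluctuations of the comparison error}\label{s:gauss}

In this section $\theta<3/4$, and we prove Theorem~\ref{t:sub}. We treat moments in \S\ref{ss:moments}, prove tightness in \S\ref{ss:tight}, and combine the two in \S\ref{ss:conclude}.

Put $L=(\log N)^{2/3}$. Then $e^L=N^{o(1)}$, while $e^{-cL^2}$ is smaller than every power of $N$. We write $A\approx B$ if $|A-B|\le\kappa_N^2N^{-c}$ for some $c>0$. By \eqref{e:scales} and Lemma~\ref{l:stirling},
\begin{equation}\label{e:w}
w_n(\mathbf u)\approx1+\kappa_N^2\sum_{i<j}u_{i,j}^4\qquad\text{if all }|u_{i,j}|\le L .
\end{equation}
Suppose that $\psi,\psi',\psi''$ are bounded by $L^C$ on $[-2L,2L]$, and that $|\psi(s)|\le L^Ce^{-cs^2}$ on $\R$. On any lattice of mesh $\eta'\in\{\eta,2\eta\}$, the midpoint rule has error $O(\eta^2L^{C+1})$ on $[-L,L]$. By \eqref{e:scales} this gives
\begin{equation}\label{e:mid}
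\eta'\sum_{|s|\le L}\psi(s)\approx\int_\R\psi(s)\,\de s .
\end{equation}
By Lemma~\ref{l:sph}(c), this applies to each spherical overlap density multiplied by a fixed polynomial, with the other variables held fixed in $[-L,L]$.

\subsection{Fluctuations of the overlap moments}\label{ss:moments}

For a polynomial $F$, define
\[
\Lambda_N(F)=\mu_N^{\otimes2}\big(F(Q)\,G_N(y^1)\big).
\]

\begin{lem}\label{l:linear}
For every polynomial $F$,
\begin{equation}\label{e:linear}
X_N^2\la F(Q)\ra=\la F(Q)\ra^\sph+2\kappa_N\Lambda_N(F)+o_\bbP(\kappa_N).
\end{equation}
The variables $\Lambda_N(F)$ converge jointly to centered Gaussians with variances
\[
\sigma^2(F)=\mu_a^{\otimes4}\big(F(Q_{1,3})F(Q_{2,4})Q_{1,2}^4\big).
\]
\end{lem}

\begin{proof}
For \eqref{e:linear} it suffices to take $F(u)=u^m$ with $m\ge0$. Consider the tensors
\[
T=M_N(y^{\otimes m}),\qquad S=\mu_N(y^{\otimes m})=\E T,\qquad V=\mu_N(y^{\otimes m}G_N(y)),
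\]
and let $b_N=\mu_N^{\otimes2}(Q^{m+4})=O(1)$. By \eqref{e:replica}, Lemma~\ref{l:tail}, \eqref{e:w} and \eqref{e:mid},
\[
\E\|T-S\|^2=\E M_N^{\otimes2}(Q^m)-\mu_N^{\otimes2}(Q^m)\approx\kappa_N^2b_N .
\]
Lemma~\ref{l:field}(a) gives $\E V=0$ and $\E\|V\|^2=b_N+o(1)$. By \eqref{e:plant} and Lemma~\ref{l:field}(b),
\[
\E(T-S,V)=\mu_N^{\otimes2}\big(Q^m\,\E^{y^1}G_N(y^2)\big)=\kappa_N(b_N+o(1)).
\]
Adding these up, we get $\E\|T-S-\kappa_NV\|^2=o(\kappa_N^2)$. Since $\|S\|$ is bounded and $\kappa_N\to0$, it follows that
\[
\|T\|^2=\|S\|^2+2\kappa_N(S,V)+o_\bbP(\kappa_N).
\]
This is \eqref{e:linear}.

For the second claim, define $\Lambda_{N,K}(F)$ by replacing $G_N(y^1)$ with $G_N(y^1_{\le K})$. This is a linear combination of the coefficients of $G_N$ on $\R^K$, with deterministic weights that converge by Lemma~\ref{l:sph}(d). By Lemma~\ref{l:field}(c), it converges to a centered Gaussian. Its variance $\sigma_K^2(F)$ is obtained from $\sigma^2(F)$ by replacing $Q_{1,2}$ with $Q^{(K)}$. By Lemmas~\ref{l:field}(a) and \ref{l:sph}(d),
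\[
\lim_{N\to\infty}\E\big(\Lambda_N(F)-\Lambda_{N,K}(F)\big)^2=\sigma^2(F)-\sigma_K^2(F),
\]
and the right side tends to zero as $K\to\infty$. Joint convergence follows from linearity in $F$.
\end{proof}

\begin{lem}\label{l:nondeg}
If $F(u)=u^2-\mu_a^{\otimes2}(Q^2)$, then $\sigma^2(F)>0$.
\end{lem}

\begin{proof}
Let $Y(y)=\int(y,y')^2\mu_a(\de y')=\sum_k\mu_a(y_k^2)\,y_k^2$, and let $\phi=Y-\mu_a(Y)$. By Jensen's inequality $Y$ has all moments. Integrating out the third and fourth replicas gives
\[
\sigma^2(F)=\mu_a^{\otimes2}\big(\phi(y^1)\phi(y^2)Q^4\big)=\sum_{i,j,k,l}\mu_a(\phi\,y_iy_jy_ky_l)^2 .
\]
If this vanishes, then $\mu_a(\phi\,y_j^2y_k^2)=0$ for all $j,k$. By dominated convergence $Y$ and $Y^2$ are then uncorrelated, which forces the nonnegative variable $Y$ to be constant. This is impossible, because $Y\ge\mu_a(y_1^2)y_1^2$ and $y_1$ has a positive density on $\R$.
\end{proof}

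\subsection{Three replicas and tightness}\label{ss:tight}

Let $\pi_N(u\mid y)$ be the density of $(y,y')$ when $y'\sim\mu_N$. It equals $\rho_2(u)$ times the average of $f$ over $\{y':(y,y')=u\}$.

\begin{lem}\label{l:far}
Uniformly in $y$ and in lattice points $u,v\in[-L,L]$, we have $\pi_N(u\mid y)\le CN$ and
\[
\E M_N^{\otimes3}\big(Q_{1,2}=u,\ Q_{1,3}=v,\ |Q_{2,3}|>L\big)\le e^{-cL^2}.
\]
\end{lem}

\begin{proof}
Regard $f$ as a function on $S_N$ by rescaling. Fix $j\in\{1,2\}$ orthonormal vectors. Let $\bar f(t)$ be the average of $f$ over the points whose inner products with these vectors equal $t\in\R^j$. Under the uniform measure, $t$ has density $\varphi(t)\asymp(1-|t|^2/N)^{(N-j-2)/2}$, and $\int\bar f\varphi=1$. Both $\log\bar f$ and $\log\varphi$ are $C\sqrt N$-Lipschitz on $\{|t|^2\le N/2\}$; for $\bar f$ this is because $|\nabla H_N|\le C\sqrt N$. Integrating over a ball of radius $N^{-1/2}$ gives, for $|t|^2\le N/4$,
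\begin{equation}\label{e:slice}
\bar f(t)\varphi(t)\le CN^{j/2},\qquad \bar f(t)\le CNe^{|t|^2/2+|t|^4/N}.
\end{equation}
The case $j=1$, $t=\sqrt N\,ru$ gives the bound on $\pi_N(u\mid y)$.

Now fix $\bx^2,\bx^3\in\Sigma_N$ with $Q_{2,3}=s$. The vectors $\tau_\pm=(\bx^2\pm\bx^3)/2$ are orthogonal. They have $n_\pm=N(1\pm rs)/2$ nonzero entries, all equal to $\pm1$; if one of them is zero we discard it. The conditions $Q_{1,2}=u$ and $Q_{1,3}=v$ fix the vector $t$ with entries $t_\pm=(\bx^1,\tau_\pm)/\sqrt{n_\pm}$. By Hoeffding's inequality, they hold for at most a fraction $e^{-|t|^2/2}$ of the points $\bx^1\in\Sigma_N$.

If there is such a point, then $|(\bx^1,\tau_\pm)|\le\min(n_\pm,NrL)$, and so $t_\pm^2\le NrL=o(N)$. If moreover $|rs|\le1/2$, then $t_\pm^2\le4Nr^2L^2$, and so $|t|^4/N=o(1)$.

Given $O^\top\bx^2$ and $O^\top\bx^3$, the point $O^\top\bx^1$ is uniform on the slice indexed by $t$. Hence \eqref{e:slice} gives
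\[
\E M_N^{\otimes3}(Q_{1,2}=u,\,Q_{1,3}=v,\,Q_{2,3}=s)\le CNe^{|t|^4/N}\,\E M_N^{\otimes2}(Q=s).
\]
By Lemma~\ref{l:tail}, the sum over $L<|s|\le1/(2r)$ is at most $CNe^{-cL^2}$, and the sum over $|s|>1/(2r)$ is at most $e^{-cN+o(N)}$.
\end{proof}

\begin{ppn}\label{p:tight}
The functions $E_N=\kappa_N^{-1}(X_N^2\hat\pi_N-\pi_N)$ form a tight sequence in $\bbB$.
\end{ppn}

\begin{proof}
Let $u,v\in[-L,L]$ be lattice points. For an atom $y$ of $M_N$, put
\[
Y_y(u)=\eta^{-1}M_N\{y':(y,y')=u\},\qquad \Delta_y(u)=Y_y(u)-\pi_N(u\mid y).
\]
Then
\begin{equation}\label{e:split}
\kappa_NE_N(u)=\int\Delta_y(u)\,M_N(\de y)+B(u),\qquad B(u)=\int\pi_N(u\mid y)\,M_N(\de y)-\pi_N(u).
\end{equation}
Let $\psi_1(u,v,s)$ and $\psi_2(u,v,s)$ be the densities under $\mu_N^{\otimes4}$ of $(Q_{1,2},Q_{1,3},Q_{2,3})$ and of $(Q_{1,3},Q_{2,4},Q_{1,2})$. Note that $\int\psi_1\,\de s=\int\pi_N(u\mid y)\pi_N(v\mid y)\mu_N(\de y)$ and $\int\psi_2\,\de s=\pi_N(u)\pi_N(v)$.

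By \eqref{e:replica}, Lemma~\ref{l:far}, \eqref{e:w} and \eqref{e:mid},
\begin{align*}
\E\int Y_y(u)Y_y(v)\,M_N(\de y)&\approx2\eta\sum_{|s|\le L}w_3\psi_1\approx\int\big(1+\kappa_N^2(u^4+v^4+s^4)\big)\psi_1\,\de s,\\
\E\int Y_y(u)\pi_N(v\mid y)\,M_N(\de y)&=w_2(u)\int\psi_1\,\de s\approx\int(1+\kappa_N^2u^4)\psi_1\,\de s,\\
\E\int\pi_N(u\mid y)\pi_N(v\mid y)\,M_N(\de y)&=\int\psi_1\,\de s .
\end{align*}
When we expand $\Delta_y(u)\Delta_y(v)$, the terms $1$, $u^4$ and $v^4$ cancel. This leaves
\begin{equation}\label{e:covA}
\E\int\Delta_y(u)\Delta_y(v)\,M_N(\de y)\approx\kappa_N^2\int s^4\psi_1(u,v,s)\,\de s .
\end{equation}
Similarly, using $\E B(u)=0$, the bound $\pi_N(\cdot\mid y)\le CN$ and Lemma~\ref{l:tail},
\begin{equation}\label{e:covB}
\E B(u)B(v)\approx\eta\sum_{|s|\le L}w_2(s)\psi_2-\int\psi_2\,\de s\approx\kappa_N^2\int s^4\psi_2(u,v,s)\,\de s .
\end{equation}
By Lemma~\ref{l:sph}(c), the integrals $\int s^4\psi_i\,\de s$ are at most $Ce^{-c(u^2+v^2)}$. They are also uniformly $\frac12$-H\"older in $(u,v)$, as one sees by taking the geometric mean of the Lipschitz and Gaussian bounds on $\psi_i$.

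Since $\E M_N(1)=1$, we may apply the Cauchy--Schwarz inequality to \eqref{e:split}. With \eqref{e:covA} and \eqref{e:covB} this gives
\begin{equation}\label{e:modulus}
\E|E_N(u)|\le Ce^{-cu^2}+N^{-c},\qquad \E|E_N(u)-E_N(v)|\le C|u-v|^{1/4}+N^{-c}.
\end{equation}
These bounds extend to all real $u,v\in[-L+1,L-1]$, since $\pi_N$ is $C$-Lipschitz and $\eta/\kappa_N\le N^{-c}$. By Lemmas~\ref{l:sph}(c) and \ref{l:tail}, the region $|u|>L-1$ contributes $o(1)$ to $\E\|E_N\|_\bbB$.

For positive integers $\ell,n$, let $E_N^{\ell,n}(u)=E_N(\lfloor nu\rfloor/n)$ on $[-\ell,\ell)$, and let it vanish elsewhere. By \eqref{e:modulus} and $e^L=N^{o(1)}$,
\[
\limsup_{N\to\infty}\E\|E_N-E_N^{\ell,n}\|_\bbB\le Ce^\ell n^{-1/4}+C\int_{|u|\ge\ell}e^{|u|-cu^2}\de u .
\]
The right side can be made arbitrarily small. For fixed $\ell,n$, the functions $E_N^{\ell,n}$ lie in a fixed finite-dimensional subspace and have bounded expected norm. So for every $\eps>0$ there is a compact set whose $\eps$-neighborhood contains $E_N$ with probability at least $1-\eps$ for all large $N$. In a separable Banach space this implies tightness.
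\end{proof}

\subsection{Identification of the limit}\label{ss:conclude}

\begin{proof}[Proof of Theorem~\ref{t:sub}]
Taking $F=1$ in Lemma~\ref{l:linear} gives $X_N=1+\kappa_N\Lambda_N(1)+o_\bbP(\kappa_N)$. This proves the claim about $X_N$.

Put $D_N=\kappa_N^{-1}(\hat\pi_N-\pi_N)$, so that
\[
D_N=X_N^{-2}\big(E_N-\kappa_N^{-1}(X_N^2-1)\pi_N\big).
\]
The functions $\pi_N$ are relatively compact in $\bbB$ by Lemma~\ref{l:sph}(c). So $D_N$ is tight by Proposition~\ref{p:tight}. Replacing $P_N$ by its histogram changes each moment by $O_\bbP(\eta)=o_\bbP(\kappa_N)$. Dividing \eqref{e:linear} by $X_N^2$ therefore gives, for every polynomial $F$,
\[
\int F(u)D_N(u)\,\de u=2\Lambda_N\big(F-\fP_a(F)\big)+o_\bbP(1).
\]
Thus the moments of any subsequential limit $D$ are jointly centered Gaussian, with the variances of Definition~\ref{d:D}.

The map that sends an element of $\bbB$ to its sequence of moments is continuous. It is injective, because Fourier transforms of elements of $\bbB$ are analytic in a strip. By the Lusin--Souslin theorem the moments generate the Borel $\sigma$-field of $\bbB$. Hence the law of $D$ is unique, and $D_N\Rightarrow D$.

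For the same reason, if $D'$ is an independent copy of $D$, then $(D+D')/\sqrt2$ and $(D-D')/\sqrt2$ are again independent copies of $D$. By the Kac--Bernstein theorem, every continuous linear functional of $D$ is a centered Gaussian. So we may take $D_a=D$. Finally, $\Var\int u^2D_a(u)\,\de u>0$ by Lemma~\ref{l:nondeg}.
\end{proof}

\section{Failure of the comparison at scale \texorpdfstring{$N^{-1/4}$}{N\^{}(-1/4)}}\label{s:failure}

We first construct the limiting measure, and then prove Theorem~\ref{t:crit}.

\subsection{The quartic chaos}

\begin{proof}[Proof of Proposition~\ref{p:chaos}]
The construction is the $L^2$ case of Kahane's theory \cite{Kah}. Let $\mathcal F_K$ be generated by the $g_\alpha$ with $\alpha$ supported in $\{1,\dots,K\}$. For each continuous $\phi\ge0$ on the compact space $[-\infty,\infty]^\bbN$, the sequence $\sM_K(\phi)$ is a nonnegative martingale. Using a countable dense set of such $\phi$, we see that $\sM_K$ converges weakly to some measure $\sM$ almost surely.

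We have $\E\sM_K^{\otimes2}=\exp(\kappa^2(Q^{(K)})^4)\mu_a^{\otimes2}$. Since $Q^{(K)}$ is a martingale with limit $Q$, Jensen's inequality and the hypothesis bound these densities in $L^p$ for some $p>1$. Hence the martingales $\sM_K(\phi)$ converge in $L^2$, and
\[
\E\sM=\mu_a,\qquad \E[\sM\mid\mathcal F_K]=\sM_K,\qquad \E\sM^{\otimes2}=e^{\kappa^2Q^4}\mu_a^{\otimes2}.
\]
In particular, $\sM$ is carried by $\R^\bbN$.

For $I=(i_1,\dots,i_m)$ write $y_I=y_{i_1}\cdots y_{i_m}$. By H\"older's inequality, $(Q^{(K)})^m\to Q^m$ in $L^1(e^{\kappa^2Q^4}\mu_a^{\otimes2})$. Expanding $(Q^{(K)})^m$ then shows that almost surely
\begin{equation}\label{e:chaosmoments}
\sM^{\otimes2}(Q^m)=\sum_{I\in\bbN^m}\sM(y_I)^2<\infty .
\end{equation}

Let $\sM^{>K}$ be the almost sure weak limit built in the same way from the $g_\alpha$ with $\alpha$ not supported in $\{1,\dots,K\}$. By Fatou's lemma $\E\sM^{>K}\le\mu_a$, so it is also carried by $\R^\bbN$. The density $\de\sM_K/\de\mu_a$ is positive on $\R^\bbN$. It tends to zero as $|y_{\le K}|\to\infty$, so it extends continuously to the compact space. Therefore
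\[
\sM=\frac{\de\sM_K}{\de\mu_a}\,\sM^{>K}.
\]
For a Borel set $A$, the event $\{\sM(A)>0\}$ is thus independent of every $\mathcal F_K$, and so it is trivial. If $\mu_a(A)>0$, it has probability one. It follows that almost surely $\sM\ne0$ and $y_1$ is unbounded on the support of $\sM$.

Finally, let $g$ be the coefficient of $y_1^4$ in $G$, and condition on all other coefficients. Then
\[
\sM=\exp\big(\kappa gy_1^4-\tfrac12\kappa^2y_1^8\big)\,\sM^{>1}
\]
with $\sM^{>1}$ fixed. As functions of $g$, both $\sM^{\otimes2}(Q^2)$ and $\sM(1)$ are Laplace transforms of positive measures. They are finite for almost every $g$, hence finite and analytic on $\R$. By \eqref{e:chaosmoments}, the second moment $\sM^{\otimes2}(Q^2)/\sM(1)^2$ is at least $(\sM(y_1^2)/\sM(1))^2$. This tends to infinity as $g\to\infty$, because $y_1$ is unbounded. So the second moment is a nonconstant analytic function of a Gaussian variable, and its law has no atoms.
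\end{proof}

\subsection{Convergence of the Ising overlap law}

\begin{proof}[Proof of Theorem~\ref{t:crit}]
On compact sets, the measure $\E M_N^{\otimes2}(Q\in\cdot)$ has atoms $\eta\,w_2(u)\pi_N(u)$. By Lemmas~\ref{l:sph}(c),(d) and \ref{l:stirling}, it converges vaguely to $e^{\kappa^2u^4}\fP_a(\de u)$. The tail bound of Lemma~\ref{l:tail} passes to the limit and verifies the hypothesis of Proposition~\ref{p:chaos}. With \eqref{e:chaosmoments}, it also gives, for every $m\ge0$,
\begin{equation}\label{e:second}
\sum_{I\in\bbN^m}\E M_N(y_I)^2=\E M_N^{\otimes2}(Q^m)\longrightarrow\mu_a^{\otimes2}\big(Q^me^{\kappa^2Q^4}\big)=\sum_{I\in\bbN^m}\E\,\sM(y_I)^2 .
\end{equation}

By Lemma~\ref{l:field}(c) and \eqref{e:second}, the countable family consisting of the coefficients of $G_N$ and all the $M_N(y_I)$ is tight. Let $(G,(t_I))$ be a subsequential limit in law.

Fix $I$, let $K$ be at least its largest entry, and let $\Psi$ be a bounded continuous function of quartic forms on $\R^K$. The variables $M_N(y_I)$ are bounded in $L^2$. So \eqref{e:plant} and Lemmas~\ref{l:sph}(a) and \ref{l:field}(c) give
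\begin{align*}
\E[t_I\Psi(G)]&=\lim_N\int y_I\,\E^y\Psi(G_N)\,\mu_N(\de y)\\
&=\int y_I\,\E\Psi\big(G+\kappa(y_{\le K},\cdot)^4\big)\,\mu_a(\de y)=\E[\sM_K(y_I)\Psi(G)].
\end{align*}
The last step is the Gaussian change of measure that shifts $g_\alpha$ by $\kappa c_\alpha y^\alpha$. Letting $K\to\infty$, we get $\E[t_I\mid G]=\sM(y_I)$.

By Fatou's lemma and \eqref{e:second},
\[
\sum_{I\in\bbN^m}\Big(\E\,\sM(y_I)^2+\E\big(t_I-\sM(y_I)\big)^2\Big)=\sum_{I\in\bbN^m}\E t_I^2\le\sum_{I\in\bbN^m}\E\,\sM(y_I)^2 .
\]
So $t_I=\sM(y_I)$ almost surely, and the variables $M_N(y_I)$ converge jointly to the $\sM(y_I)$ along the whole sequence. The case $m=0$ gives $X_N\Rightarrow\sM(1)$.

Applying Fatou's lemma to the indices in $\{1,\dots,K\}^m$ and subtracting from \eqref{e:second}, we also get
\[
\limsup_{N\to\infty}\sum_{I\notin\{1,\dots,K\}^m}\E M_N(y_I)^2\le\sum_{I\notin\{1,\dots,K\}^m}\E\,\sM(y_I)^2 .
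\]
The right side vanishes as $K\to\infty$. Hence $M_N^{\otimes2}(Q^m)\Rightarrow\sM^{\otimes2}(Q^m)$ jointly in $m\ge0$. Since $\sM(1)>0$, all moments of $P_N$ converge jointly in law to those of $\fP_a^\kappa$.

By Skorokhod's theorem we may take this convergence to be almost sure. The measure $\fP_a^\kappa$ is determined by its moments, since $\E\sM^{\otimes2}(e^{|Q|})<\infty$. So $P_N\to\fP_a^\kappa$ weakly and with second moments, that is, in $\bbW_2$.
\end{proof}

\section{Deduction of the main results}\label{s:deduction}

It remains to check admissibility. Let $z_N(q)$ be the optimizer in the definition of $I_N(q)$. Then $I_N(0)=0$ and $I_N'=z_N/2$, and $z=z_N(q)$ solves either of the equivalent equations
\begin{equation}\label{e:z}
1-q=\frac1N\sum_k\frac1{z+\gamma-\lambda_k},\qquad q=\frac1N\sum_k\frac{zv_k^2}{1+zv_k}.
\end{equation}

\begin{lem}\label{l:large}
If $N^{-1}\sum_k(\gamma-\lambda_k)\le2.3$, then $I_N-h$ is increasing on $[0.7,1)$. In that case it suffices to check (A3) on $[0,0.7]$.
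\end{lem}

\begin{proof}
Jensen's inequality in \eqref{e:z} gives $z_N(q)\ge(1-q)^{-1}-2.3$. On the other hand,
\[
2h'(q)=\frac1{1-q}-\Big(\frac1{1+q}+\log\frac{1+q}{1-q}\Big).
\]
The expression in parentheses is increasing, and it equals $2.322\ldots$ at $q=0.7$.
\end{proof}

\subsection{The power-law ensembles}

\begin{proof}[Proof of Theorem~\ref{t:power}]
For \eqref{e:power} we have $\gamma=0$ and $a_{N,k}=k^{-\theta}$ for $k\le N$. So (A1) and (A2) hold.

We check (A3) first for $\theta=3/4$. Here $N^{-1}\sum_k(\gamma-\lambda_k)\to16/7<2.3$, so Lemma~\ref{l:large} applies. We have $v_k=b(N/k)^{3/4}$ with $b=N^{1/4}r\to1/4$. The summand in the second equation of \eqref{e:z} decreases in $k$. Comparing with an integral and substituting $k/N=x^4$, we get
\[
q\le4b\int_0^\infty\frac{zb}{x^3+zb}\,\de x=4b\,(zb)^{1/3}\frac{2\pi}{3\sqrt3}.
\]
Thus, uniformly in $q$,
\[
I_N(q)\ge\Big(\frac12\Big(\frac{3\sqrt3}{2\pi}\Big)^3-o(1)\Big)q^4=(0.2827\ldots-o(1))\,q^4 .
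\]
The function $h(q)/q^4$ is increasing, because $h$ has nonnegative Taylor coefficients. Its value at $q=0.7$ is $0.2758\ldots$. This proves (A3).

For $\theta<3/4$, compare the vector $(v_k)$ with the one for $\theta=3/4$. Both are decreasing and sum to $N$, and the ratio of the second to the first is decreasing in $k$. So the second majorizes the first. Since $v\mapsto\log(1+zv)$ is concave, Karamata's inequality shows that $I_N$ is at least its value for $\theta=3/4$. Hence (A3) holds for all $\theta\in(1/2,3/4]$.

The convergence of $P_N^\sph$ is Lemma~\ref{l:sph}(d). The limits in (a) and (b) are Theorems~\ref{t:sub} and \ref{t:crit}. In (a), $D_a\ne0$ almost surely because $\int u^2D_a(u)\,\de u$ is a nondegenerate Gaussian. In (b), $\fP_a^\kappa\ne\fP_a$ almost surely by the last statement of Proposition~\ref{p:chaos}.

Since $P_N^\sph$ is deterministic, the left side of \eqref{e:DH} equals $(\E\,\bbW_2^2(P_N,P_N^\sph))^{1/2}$. In case (b), its lower limit is positive by Fatou's lemma. For case (a), define a continuous norm on $\bbB$ by
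\[
\|D\|_*=\sup\Big\{\int F(u)D(u)\,\de u:\ F(0)=0,\ \operatorname{Lip}(F)\le1\Big\}.
\]
By Kantorovich duality, $|\bbW_1(P_N,P_N^\sph)-\|\hat\pi_N-\pi_N\|_*|\le\eta=o(\kappa_N)$. Hence
\begin{equation}\label{e:W1}
\kappa_N^{-1}\bbW_1(P_N,P_N^\sph)\Rightarrow\|D_a\|_*>0 .
\end{equation}
Since $\bbW_2\ge\bbW_1$, Fatou's lemma again gives the lower bound.
\end{proof}

\subsection{The Sherrington--Kirkpatrick model}

A GOE matrix has the form $O\,\diag(\lambda)O^\top$, with $O$ Haar distributed and independent of $\lambda$. With $r=N^{-1/3}$, our sequence $a_N$ is the one in \cite{DHb}. We use the semicircle law, the convergence $\lambda_1\to2$ and $\lambda_N\to-2$ in probability, and the following input. Its second part is derived in \cite{DHb} from the rigidity estimates of \cite{EYY,LS}.

\begin{ppn}[{\cite[Proposition 4.1 and the proof of Lemma 4.3]{DHb}}]\label{p:input}
For the GOE, $a_N\Rightarrow a(\chi)$ in $\ell^2$. Almost surely $a(\chi)$ is positive, with $a_k(\chi)\sim(3\pi k/2)^{-2/3}$. Moreover, for every $\eps>0$ there are $K,c>0$ such that, for all large $N$,
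\[
\bbP\big(N^{2/3}(\lambda_1-\lambda_k)\ge ck^{2/3}\text{ for all }K<k\le N\big)\ge1-\eps .
\]
\end{ppn}

\begin{lem}\label{l:goe}
Every subsequence has a further subsequence along which the GOE spectra can be coupled so that they are almost surely admissible. The exponent is $2/3$, and the limit $a$ is distributed as $a(\chi)$.
\end{lem}

\begin{proof}
By Proposition~\ref{p:input}, $B_N=\max_kk^{2/3}a_{N,k}$ is tight, and $\gamma=\lambda_1+N^{-2/3}/a_{N,1}\to2$ in probability. The pair $(a_N,\gamma)$ determines the spectrum. By Prokhorov's and Skorokhod's theorems, we may assume along a further subsequence that $a_N$, $B_N$, $\gamma$, $\lambda_N$ and the empirical spectral measure all converge almost surely. Fix such a realization. Then (A1) and (A2) hold, and $N^{-1}\sum_k(\gamma-\lambda_k)\to2$. By Lemma~\ref{l:large}, it is enough to show that $z_N(q)\ge2h'(q)+cq^3$ on $[0,0.7]$.

We have $v_k\le C(N/k)^{2/3}$. Comparing the second equation of \eqref{e:z} with an integral gives $q\le Cz^{1/2}$. So $z_N(q)\ge cq^2$, which suffices on some interval $[0,q_0]$ with $q_0>0$.

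On $[q_0,0.7]$ we use the first equation of \eqref{e:z} and the Stieltjes transform of the semicircle law. They show that the increasing functions $z_N$ converge pointwise, and hence uniformly, to $q^2/(1-q)$. The claim follows from the strict inequality
\[
\frac{q^2}{1-q}=\sum_{j\ge1}(q^{2j}+q^{2j+1})>\sum_{j\ge1}\frac{4j}{2j+1}q^{2j+1}=2h'(q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:goe}]
Here $\kappa_N=N^{-1/6}/\sqrt6$. Along a subsequence given by Lemma~\ref{l:goe}, apply Theorem~\ref{t:sub} conditionally on the spectra. Then average over the spectra by dominated convergence. This gives both limits along the subsequence, and shows that $D_{a(\chi)}$ exists and is nonzero almost surely. The limits do not depend on the subsequence, so the full sequence converges.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:goe}]
Part (a) follows from Theorem~\ref{t:goe}(a) by continuous mapping, as in \eqref{e:W1}. Part (c) follows from Theorem~\ref{t:goe}(b) and Fatou's lemma.

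For (b), fix a countable family of compactly supported $1$-Lipschitz functions that separates the points of $\bbB$. Let $\varsigma(a)^2$ be the supremum of $\Var\int F(u)D_a(u)\,\de u$ over this family. It is positive because $D_a\ne0$.

Consider first an admissible deterministic sequence of spectra, so that $\widetilde P_N$ is deterministic. For $F$ in the family, $\kappa_N^{-1}(P_N(F)-P_N^\sph(F))$ converges in law to $\int F(u)D_a(u)\,\de u$. If $\bbW_1(P_N,\widetilde P_N)\le\eps\kappa_N$, then this variable lies in a deterministic interval of length $2\eps$. When the Gaussian limit is nondegenerate, the distribution functions converge uniformly. Optimizing over $F$ gives
\[
\limsup_{N\to\infty}\bbP\big(\bbW_1(P_N,\widetilde P_N)\le\eps\kappa_N\big)\le\min\{1,\eps/\varsigma(a)\}.
\]

For the GOE, choose a subsequence along which the upper limit is attained, and refine it by Lemma~\ref{l:goe}. Conditioning on the spectra and using Fatou's lemma, we bound the upper limit by $\E\min\{1,\eps/\varsigma(a(\chi))\}$. This tends to zero as $\eps\downarrow0$.
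\end{proof}

\end{document}
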